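\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\GL}{\mathrm{GL}}

\title{\bfseries Choosing the Gauge after the Dither:\\
Matching Nuclear-Norm Bounds for Quantized\\
Matrix Products with a Long Inner Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gauge $(A,B)\mapsto(AT,T^{-1}B)$ preserves the product $C=AB$ but changes
its quantization error. Sao, Miniskar, Valero-Lara, Teranishi, and Seal proved
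that under subtractive dither no gauge has expected squared error below
$2c\|C\|_*^2/K$. Here $K$ is the inner dimension, and $c=1/(12q^2)$ for grids
with $q$ positive levels. Their gauge is fixed before the dither is drawn. We
ask how far the error can fall when it is chosen afterwards.

Let $C$ be $n\times n$ and invertible. Give each factor one grid step, fixed
in advance, and require its root-mean-square entry to be at most $q$ steps.
If $K\ge5n$ and $q$ exceeds a constant multiple of $\log K$, then for
\emph{every} such pair the optimal squared error is
\[
  \bigl(\Theta(c)\bigr)^{2K/n}\,\frac{\|C\|_*^2}{K}
\]
with high probability over the dither. The constants are absolute. The upper
bound uses nearest rounding, and the lower bound allows clipping and
arbitrarily correlated rounding. Up to logarithms, the upper bound extends to
row and column grids without overload. For fixed factors with $K\ge n$ and
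invertible product, including square factors, the error is at most
$c^{4/3-o(1)}$ in probability as $q\to\infty$. The gauges are shown to exist;
we give no efficient way to find them.
\end{abstract}

\section{Introduction}

A low-precision matrix product rounds its two factors to scalar grids before
multiplying them. For $A\in\R^{n\times K}$ and $B\in\R^{K\times n}$, every
\emph{gauge} $T\in\GL(K)$ gives another factorization $(AT)(T^{-1}B)$ of
$C=AB$, with its own rounding error. Sao et al.\ \cite{floor} found a limit on
what this freedom achieves under subtractive dither. With equal precision on
both sides, their \emph{independent-noise floor} reads
\begin{equation}\label{eq:floor}
  \E\|\widehat C-C\|_F^2\ge\frac{2c+c^2}{K}\,\|C\|_*^2,
  \qquad c=\frac1{12q^2},
\end{equation}
where $q=2^{b-1}-1$ for a $b$-bit grid and $\|C\|_*$ is the nuclear norm.
Their Open Problem~4 asks which invariant governs the error once clipping or
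correlated rounding is allowed, and whether the nuclear norm survives in a
sharp converse.

The floor needs the gauge to be independent of the dither. Subtractive dither,
however, is known to the encoder. It shifts each scalar grid by a known
offset, and a gauge can be fitted to the shifted grids. We call such a gauge
\emph{dither-aware}. It costs no side information, because $T$ cancels in the
product. We ask: how small can a dither-aware gauge make the error?

When the inner dimension is long, the nuclear norm remains the invariant, but
the power of $c$ changes. In the model of Assumption~\ref{ass:model}, for
$K\ge5n$, $q\gtrsim\log K$, and every invertible $C$, the optimal error is
\begin{equation}\label{eq:main}
  \|\widehat C-C\|_F^2=\bigl(\Theta(c)\bigr)^{2K/n}\,\frac{\|C\|_*^2}{K}
\end{equation}
with high probability. A gauge fixed in advance delivers about $b$ bits of
relative accuracy. A dither-aware gauge delivers $(2K/n)(b-O(1))$ bits, which
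is the bit budget of both factors divided among the $n^2$ outputs. For bounded
$K/n$, \eqref{eq:main} determines the error of each instance within a constant
factor, whatever its spectrum.

A scalar instance shows the mechanism. Take $A=8$, $B=12.5$, unit steps, and
dithered grids $\Z+0.3$ and $\Z+0.7$. Rounding the given factors produces
$8.3\times12.7=105.41$ in place of $100$. The gauge $T=7.3/8$ produces the
factors $7.3$ and $13.6986\ldots$, and rounding now gives
$7.3\times13.7=100.01$. In general there are about $q^{2nK}$ pairs of grid
matrices. If their products were spread evenly in $\R^{n\times n}$, their
relative spacing would be $q^{-2K/n}$. The work is to prove that they come
this close to every prescribed target, although the dither has only $2nK$
degrees of freedom.

We make four contributions.
\begin{enumerate}
\item For $K\ge2n$, we prove the lower bound in \eqref{eq:main} for every
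rounding rule that respects the energy budget (Theorem~\ref{thm:lower}).
\item For $K\ge5n$ and $q\gtrsim\log K$, we attain it on every invertible
output by an inner gauge and nearest rounding (Theorem~\ref{thm:upper}).
\item We transfer the upper bound, with logarithmic losses, to one step per
row and column with no overload (Corollary~\ref{cor:range}).
\item For every fixed pair with $K\ge n$ and invertible output, we show that a
dither-aware gauge beats \eqref{eq:floor} by a power of $q$
(Theorem~\ref{thm:short}). For $K<5n$ our exponents do not match.
\end{enumerate}

Section~\ref{sec:background} collects tools and earlier work, and
Section~\ref{sec:model} states the model. Section~\ref{sec:lower} proves the
lower bound. Section~\ref{sec:uniform} contains the main estimate, which
Section~\ref{sec:upper} turns into a gauge. Section~\ref{sec:short} treats
short inner dimensions.

\paragraph{Relation to the independent-noise floor.}
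Our results are consistent with \cite{floor}: a dither-aware gauge makes the
rounding errors dependent. They answer Open Problem~4 of that paper for
dithered common-step grids in the regime of \eqref{eq:main}.
Table~\ref{tab:scope} separates the settings.

\begin{table}[h]
\centering\small
\caption{Separation from earlier work.}\label{tab:scope}
\begin{tabular}{@{}lll@{}}
\toprule
Work & What is optimized & Order of the squared error\\
\midrule
\cite{floor} & gauge, independent of the dither & $q^{-2}$\\
\cite{rounding} & up/down decisions on fixed grids & certificate of order $q^{-2}$\\
\cite{op} & separate vector codes for Gaussian $A$ and $B$ & $q^{-2}$\\
This paper & inner gauge, after the dither & $q^{-4K/n}$ for $K\ge5n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator
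norm. Singular values $\sigma_1\le\sigma_2\le\cdots$ are listed in
\emph{increasing} order. Logarithms are natural. The letter $\Lambda$ denotes
an absolute constant whose value may change between occurrences.

\subsection{Gauge orbits}

\begin{lemma}[One orbit]\label{lem:orbit}
If $C=AB$ is invertible and $XY=C$, with $X\in\R^{n\times K}$ and
$Y\in\R^{K\times n}$, then $(X,Y)=(AT,T^{-1}B)$ for some $T\in\GL(K)$.
\end{lemma}

\begin{proof}
We have $\R^K=\operatorname{im}Y\oplus\ker X=\operatorname{im}B\oplus\ker A$.
Let $T$ send $Yv$ to $Bv$ and map $\ker X$ isomorphically onto $\ker A$. Then
$TY=B$ and $AT=X$.
\end{proof}

\subsection{Gaussian sums}

A centered Gaussian of \emph{width} $s$ on $\R^N$ has density
$\gamma_s(v)=s^{-N}e^{-\pi|v|^2/s^2}$ and Fourier transform
$e^{-\pi s^2|z|^2}$. If $g$ has width $s$ and any mean, and $H\succeq0$, then
\begin{equation}\label{eq:laplace}
  \E e^{-\pi g^\top Hg}\le\det(I+s^2H)^{-1/2}.
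\end{equation}
For $\Sigma\succ0$ put
$\vartheta(\Sigma)=\sum_{z\in\Z^N}e^{-\pi z^\top\Sigma z}$. By Poisson
summation, shifting $\Z^N$ does not increase this sum, and
$\vartheta(\Sigma)=(\det\Sigma)^{-1/2}\vartheta(\Sigma^{-1})$. Hence
\begin{equation}\label{eq:compare}
  \vartheta(\Sigma')\le\vartheta(\Sigma)
  \le\Bigl(\frac{\det\Sigma'}{\det\Sigma}\Bigr)^{1/2}\vartheta(\Sigma')
  \qquad\text{if }\Sigma\preceq\Sigma',
\end{equation}
and, for $s\ge1$,
\begin{equation}\label{eq:mass}
  \sum_{v\in\Z^N}\gamma_s(v)=\vartheta(s^2I)\le(1+3e^{-\pi s^2})^N.
\end{equation}

\begin{lemma}[Lattice small-ball bound]\label{lem:smallball}
Let $P$ be an orthogonal projection of rank $k$ in $\R^N$, let $0<\eta\le1$,
and suppose $\vartheta(\frac12\eta^2s^2I)\le2$. Then, for $t>0$,
\[
  \sum_{v\in\Z^N:\ |Pv|\le t\eta s}\gamma_s(v)\le2e^{\pi t^2}\eta^k .
\]
\end{lemma}

\begin{proof}
Let $\Sigma=s^2(I+\eta^{-2}P)^{-1}\succeq\frac12\eta^2s^2I$. The sum is at most
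$e^{\pi t^2}s^{-N}\vartheta(\Sigma^{-1})
=e^{\pi t^2}(1+\eta^{-2})^{-k/2}\vartheta(\Sigma)$.
\end{proof}

\subsection{Small singular values}

The next lemma adapts the usual net argument \cite{vershynin} to several
singular values.

\begin{lemma}[Orthonormal nets]\label{lem:net}
Let $0<s_1,\dots,s_k\le1\le\tau$. There is a family of at most
$\prod_l(3\tau/s_l)^n$ orthonormal $k$-tuples in $\R^n$ with the following
property. If $g$ has $n$ columns, $\|g\|\le\tau$, and $\sigma_l(g)\le s_l$ for
$l\le k$, then some tuple satisfies $|gv_l|\le2s_l$ for all $l\le k$.
\end{lemma}

\begin{proof}
Given $v_1,\dots,v_{l-1}$, fix an $(s_l/\tau)$-net of the unit sphere in their
orthogonal complement. By the min--max principle, that sphere contains $v$
with $|gv|\le\sigma_l(g)$. Take $v_l$ to be the nearest net point.
\end{proof}

\begin{lemma}[Negative moment]\label{lem:negative}
Let $g\in\R^{p\times n}$ have independent Gaussian entries with any means and
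a common width in $[(2K)^{-1/2},K^{-1/2}]$. If $p-n\ge\max(n,K/4)$, then
$\E\det(g^\top g)^{-n/2}\le\Lambda^{n^2}$.
\end{lemma}

\begin{proof}
The square root of the determinant is the product of the distances from each
column to the span of the earlier ones. Given the earlier columns, such a
distance is the norm of a Gaussian vector of dimension $k>\max(n,K/4)$.
Comparing its density with the volume of a ball gives
$\Pr(\mathrm{dist}\le s)\le(\Lambda s)^k$. Therefore
$\E\,\mathrm{dist}^{-n}\le\Lambda^nk/(k-n)\le(2\Lambda)^n$.
\end{proof}

We also use the Wishart density \cite[Section~3.2]{muirhead}. For a centered
$K\times n$ Gaussian matrix of width $2/\sqrt K$ with $K\ge n$, the ordered
singular values have density
\[
  Z^{-1}\prod_l\sigma_l^{K-n}e^{-\pi K\sigma_l^2/4}
  \prod_{k<l}(\sigma_l^2-\sigma_k^2),
  \qquad
  Z^{-1}=\frac{2^n\pi^{n^2/2}(\pi K/4)^{nK/2}}{\Gamma_n(n/2)\Gamma_n(K/2)},
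\]
where $\Gamma_n$ is the multivariate gamma function. Stirling's formula gives
$Z^{-1}\le\Lambda^{nK}(K/n)^{n^2/4}$, so the density is at most
\begin{equation}\label{eq:wishart}
  \Lambda^{nK}\prod_{l=1}^n\sigma_l^{K-n+2l-2}e^{-\pi K\sigma_l^2/4}.
\end{equation}

\subsection{Relation to quantization and counting methods}

The gauge formulation comes from \cite{gauge,floor}. The first of these papers
also observes that deterministic rounding can rank gauges differently from the
dither model. The coordinated rounding of \cite{rounding} improves on the
dither error by a factor depending on rank and row energies, but its
certificate remains quadratic in the step. Ordentlich and Polyanskiy \cite{op}
determine coding limits when the factors are compressed separately. Our
encoder, like the gauge of \cite{floor}, sees both factors.

The closest use of the same mechanism is due to Gribonval, Mary, and Riccietti
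\cite{gmr}. They quantize a rank-one matrix optimally by searching over
rescalings of its factors, which is the case $K=1$ of fitting a gauge to the
grid. Browning et al.\ \cite{divisor} count exact factorizations of integer
matrices. Exponentially accurate approximation by random subset sums goes back
to Lueker \cite{lueker}, and Becchetti et al.\ \cite{becchetti} treat several
dimensions by a second moment. Our candidates are bilinear in the discrete
choices, so a pair of them is strongly dependent when its differences are
nearly singular. Measuring uniformity modulo a lattice by a Gaussian sum is
the smoothing method of Micciancio and Regev \cite{mr}.

\section{Grid model and covering criterion}\label{sec:model}

\subsection{Steps, dither, and admissible gauges}

\begin{assumption}[Common-step model]\label{ass:model}
Steps $\Delta_A,\Delta_B>0$ are fixed first and may depend on $A$ and $B$.
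Then offsets $U\in[0,1)^{n\times K}$ and $V\in[0,1)^{K\times n}$ are drawn with
independent uniform entries. The \emph{dithered grids} are
$\Delta_A(U+\Z^{n\times K})$ and $\Delta_B(V+\Z^{K\times n})$. Given $q\ge1$, a
gauge is \emph{admissible} if
\begin{equation}\label{eq:budget}
  \|AT\|_F\le q\Delta_A\sqrt{nK},\qquad
  \|T^{-1}B\|_F\le q\Delta_B\sqrt{nK}.
\end{equation}
The matrices $\widehat A,\widehat B$ are the nearest grid points to
$AT,T^{-1}B$, and $\widehat C=\widehat A\widehat B$.
\end{assumption}

Nearest rounding to a shifted grid is exactly subtractive dither. The budget
\eqref{eq:budget} is the range--energy relaxation used in the proof of the
floor. For an admissible gauge independent of $(U,V)$, the identity and the
balancing lemma of \cite[Lemmas~3.2 and~5.1]{floor} show that the infimum of
the expected error over steps and gauges equals the right side of
\eqref{eq:floor}. Thus \eqref{eq:floor} and \eqref{eq:main} describe one
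model, with the gauge chosen before and after the dither.

It is convenient to rescale both grids to the step
\[
  h=\frac1{q\sqrt K}.
\]
The budget then reads $\|x\|_F^2,\|y\|_F^2\le n$ for the rescaled factors
$x,y$. The symbols $\Gamma,\Gamma_1,\Gamma_2$ denote independent centered
Gaussian matrices of width $K^{-1/2}$, with at most $K$ rows and columns. Each
has operator norm at most $10$, except with probability $e^{-200K}$
\cite{vershynin}.

\subsection{Covering criterion}

To show that most offsets admit a good factorization, we sample a good
factorization and study its offset.

\begin{lemma}[Covering]\label{lem:cover}
Let $\xi$ be a random point of $\R^N$ and let $\mathcal F\subset\mathcal G$ be
events. Suppose that $\Pr(\mathcal G,\ \xi\bmod\Z^N\in\cdot\,)$ has density $f$
on the torus. Then a uniform offset is congruent to a value taken by $\xi$ on
$\mathcal F$ with probability at least $\Pr(\mathcal F)^2/\int f^2$.
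\end{lemma}

\begin{proof}
If $\Omega$ is the set of such offsets, then
$\Pr(\mathcal F)\le\int_\Omega f\le|\Omega|^{1/2}(\int f^2)^{1/2}$.
\end{proof}

\section{A nuclear lower bound for every rounding rule}\label{sec:lower}

The nuclear norm limits how small the steps can be. A volume estimate then
limits how close a grid product can come to $C$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let
$K\ge2n$ and $q\ge1$, and fix $C\in\R^{n\times n}$ and the steps. With
probability at least $1-e^{-nK}$, every pair $(\widehat A,\widehat B)$ on the
dithered grids with $\|\widehat A\|_F\le2q\Delta_A\sqrt{nK}$ and
$\|\widehat B\|_F\le2q\Delta_B\sqrt{nK}$ satisfies
\[
  \|\widehat A\widehat B-C\|_F^2\ge(\kappa c)^{2K/n}\,\frac{\|C\|_*^2}{K}.
\]
\end{theorem}

The pairs covered include all adjacent-level roundings of admissible gauges,
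and all pairs whose indices are clipped to $[-q,q]$.

\begin{proof}
Assume $C\ne0$. After rescaling, $\widehat A\widehat B=\lambda xy$ with
$\lambda=\Delta_A\Delta_Bq^2K$ and $\|x\|_F^2,\|y\|_F^2\le4n$. If
$\lambda\le\|C\|_*/(8n)$, then $\|\lambda xy\|_*\le\|C\|_*/2$. The squared
error is then at least $\|C\|_*^2/(4n)$, which suffices.

Otherwise, put $\epsilon=(\kappa c)^{K/n}$. A violating pair has
$\|xy-C/\lambda\|_F\le8\epsilon n/\sqrt K$. Since the offsets are uniform, the
expected number of such pairs is their volume times $h^{-2nK}$. On the budget
set, the density of $(\Gamma_1,\Gamma)$ is at least $K^{nK}e^{-8\pi nK}$. The
expected number is therefore at most
\[
  q^{2nK}e^{8\pi nK}\,
  \Pr\bigl(\|\Gamma_1\Gamma-C/\lambda\|_F\le8\epsilon n/\sqrt K\bigr).
\]
Given $\Gamma$, the density of $\Gamma_1\Gamma$ is at most
$K^{n^2/2}\det(\Gamma^\top\Gamma)^{-n/2}$. By Lemma~\ref{lem:negative}, its
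unconditional density is at most $(\Lambda\sqrt K)^{n^2}$. A ball of radius $t$
in $\R^{n^2}$ has volume at most $(\Lambda t/n)^{n^2}$, so the probability is
at most $(\Lambda\epsilon)^{n^2}$. The expected number is at most
$(\Lambda\kappa)^{nK}$, and Markov's inequality finishes the proof.
\end{proof}

\section{Random factorizations are uniform modulo the grid}\label{sec:uniform}

We now sample an approximate factorization of a target $M$ whose error is of
the size permitted by Theorem~\ref{thm:lower}. Write
$y^+=(y^\top y)^{-1}y^\top$.

\begin{proposition}[Uniform offsets]\label{prop:uniform}
There are absolute constants $L,\Lambda_0\ge1$ with the following property.
Let $K>4n$, $q\ge\Lambda_0\log K$, and $\delta=(L/q^2)^{K/n}$. Let
$M\in\R^{n\times n}$ be arbitrary, and let $y_0\in\R^{K\times n}$ satisfy
$\|y_0\|_F^2\le n$ and $\|y_0\|^2\le\log q$. Define
\begin{equation}\label{eq:sample}
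  y=y_0+\Gamma,\qquad x=My^++\Gamma_1(I-yy^+),\qquad
  \hat x=x+\delta\Gamma_2y^+,
\end{equation}
so that $xy=M$ and $\hat xy=M+\delta\Gamma_2$. For $\xi=(\hat x,y)/h$ and
$\mathcal G=\{\|\Gamma\|\le10\}$, the density $f$ of Lemma~\ref{lem:cover}
satisfies $\int f^2\le1+K^{-20}$.
\end{proposition}

The proof occupies this section. We fix $L$ first and then take $\Lambda_0$
large; the constants $\Lambda$ depend on neither. In particular,
$\delta\le1/q$. Put
\[
  \eta=q^{-1/8},\qquad\tau=\tfrac13\eta^{-1/2},\qquad w=\eta^3q .
\]
We may assume $\tau\ge20+\sqrt{\log q}$, so that $\|y\|\le\tau$ on
$\mathcal G$. Since $\eta w=\sqrt q$, \eqref{eq:mass} shows that
Lemma~\ref{lem:smallball} applies whenever $s\ge w$ and $N\le K^2$.

\subsection{Reduction to pairs}

For a matrix $y$ with $K$ rows, define $S_y=(I+\delta^{-2}yy^\top)^{-1}$.
Equivalently,
\begin{equation}\label{eq:S}
  z^\top S_yz=\min_a\bigl(|z-ya|^2+\delta^2|a|^2\bigr).
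\end{equation}
Given $y$, the $n$ rows of $\hat x/h$ are independent Gaussian vectors. The
Fourier transform of each has modulus
\[
  \exp\bigl(-\pi q^2(|(I-yy^+)z|^2+\delta^2|y^+z|^2)\bigr)
  \le\exp(-\pi q^2z^\top S_yz).
\]
By Parseval's identity, the conditional densities of the offset of $\hat x$
for two values $y,y'$ have inner product at most $\Theta^n$, where
\[
  \Theta=\vartheta\bigl(q^2(S_y+S_{y'})\bigr).
\]
The target $M$ affects only phases, and has disappeared.

Two values $y,y'$ have the same offset exactly when $d=y-y'$ equals $hD$ for
some $D\in\Z^{K\times n}$. Put $\bar y=(y+y')/2$. Expanding $f^2$ and using
$\gamma_q(u)\gamma_q(u')
=\gamma_{\sqrt2q}(u-u')\gamma_{q/\sqrt2}(\frac{u+u'}2)$ gives
\begin{equation}\label{eq:pairs}
  \int f^2\le\sum_{D\in\Z^{K\times n}}\nu(D)J(D),\qquad
  \nu=\gamma_{\sqrt2q},\qquad J(D)=\E[\Theta^n\mathbf 1].
\end{equation}
Here $\bar y$ is Gaussian with mean $y_0$ and width $(2K)^{-1/2}$, and
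$\mathbf 1$ indicates that both $y,y'=\bar y\pm d/2$ lie within $10$ of $y_0$
in operator norm. On that event, $y$, $y'$, $\bar y$, and $d$ all have norm at
most $\tau$.

Let $j(D)$ be the number of singular values of $d=hD$ that are at most $\eta$.
When $j(D)$ is large, we can afford a loss of $\Lambda^{nK}$. When it is small,
the loss must be proportional to $j(D)$ in the exponent. We treat the two cases
separately.

\subsection{Differences with many small singular values}

\begin{lemma}\label{lem:many}
$\displaystyle\sum_{D:\ j(D)>n/64}\nu(D)J(D)\le K^{-30}$.
\end{lemma}

\begin{proof}
\emph{A symmetric expression.} Put $H=2\delta^2I+\frac12d^\top d$. The inverse
of a sum of quadratic forms is the infimal convolution of their inverses.
Also $y^\top(u+\frac v2)-y'^\top(u-\frac v2)=\bar y^\top v+d^\top u$. Hence
\begin{align}
  v^\top(S_y+S_{y'})^{-1}v
  &\ge\min_u\Bigl(\tfrac12|v|^2+2|u|^2
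       +\tfrac1{2\delta^2}|\bar y^\top v+d^\top u|^2\Bigr)\notag\\
  &=\tfrac12|v|^2+|H^{-1/2}\bar y^\top v|^2.\label{eq:dualform}
\end{align}
Next, $\det(S_y+S_{y'})=\det S_y\det S_{y'}\det(S_y^{-1}+S_{y'}^{-1})$. On the
event $\mathbf 1$ we have $\|y\|_F^2\le\Lambda n$, so the arithmetic--geometric
mean inequality gives $\det S_y\ge(\delta^2/\Lambda)^n$, and likewise for $y'$.
Write
\[
  S_y^{-1}+S_{y'}^{-1}=H_0+2\delta^{-2}\bar y\bar y^\top,
  \qquad H_0=2I+\tfrac12\delta^{-2}dd^\top.
\]
Then $\det H_0\ge\delta^{-2n}\det H$. Moreover $H_0^{-1}\succeq P/2$ for every
orthogonal projection $P$ with $Pd=0$. The matrix determinant lemma gives, for
every such $P$,
\begin{equation}\label{eq:det}
  \det(S_y+S_{y'})\ge\Lambda^{-n}\det H\,\det(\bar y^\top P\bar y).
\end{equation}

Apply Poisson summation to $\Theta$ and take the $n$th power. This produces a
sum over $D_1\in\Z^{K\times n}$; put $d_1=hD_1$. In the term indexed by $D_1$,
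let $P$ project onto the orthogonal complement of the columns of $d$ and $d_1$.
By \eqref{eq:dualform} and \eqref{eq:det},
\[
  \Theta^n\mathbf 1\le\Lambda^{nK}\sum_{D_1}\nu(D_1)\,
  (\det H)^{-n/2}\det(\bar y^\top P\bar y)^{-n/2}\,
  e^{-\pi K\|d_1^\top\bar yH^{-1/2}\|_F^2}.
\]
The matrices $P\bar y$ and $d_1^\top\bar y$ are independent, and $P$ has rank
at least $K-2n$. Lemma~\ref{lem:negative} and \eqref{eq:laplace} therefore give
\begin{equation}\label{eq:crude}
  J(D)\le\Lambda^{nK}\sum_{D_1}\nu(D_1)
  \prod_{k,l=1}^n\bigl(\delta+\sigma_k(d)+\sigma_l(d_1)\bigr)^{-1}.
\end{equation}

\emph{Separating the two differences.} Put $a_l(D)=\max(\sigma_l(d),1/q)$, and
let $i(D)$ count the singular values of $d$ that are at most $1/q$. A factor in
\eqref{eq:crude} is at most $(a_k(D)a_l(D_1))^{-1/2}$ unless both singular
values are at most $1/q$. In that case it is at most $(q\delta)^{-1}$ times
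this quantity. Since $q\delta\le1$ and $2i(D)i(D_1)\le i(D)^2+i(D_1)^2$, the
product is at most $\phi(D)\phi(D_1)$, where
\[
  \phi(D)=(q\delta)^{-i(D)^2/2}\prod_la_l(D)^{-n/2}.
\]

\emph{Summing $\phi$.} Let $\Xi$ be uniform on $[-\frac12,\frac12]^{K\times n}$.
With probability at least $\frac12$ we have $\|\Xi\|\le\Lambda\sqrt K$
\cite{vershynin}, and then $\sigma_l(h(D+\Xi))\le\Lambda a_l(D)$. Also
$\nu(D)\le\Lambda^{nK}\gamma_{2q}(D+\Xi)$. For a centered Gaussian matrix $g$ of
width $2/\sqrt K$, it follows that
\[
  \sum_{D:\ i(D)=i}\nu(D)\prod_la_l(D)^{-n/2}
  \le\Lambda^{nK}\,\E\Bigl[\prod_l\sigma_l(g)^{-n/2};\
       \sigma_l(g)\le\Lambda/q\text{ for }l\le i\Bigr].
\]
Integrate \eqref{eq:wishart} one variable at a time. An index $l\le i$
contributes at most $\Lambda^Kq^{-(K-3n/2+2l-1)}$, and any other index at most
$\Lambda^K$. Substituting the value of $\delta$,
\begin{align*}
  \sum_{D:\ i(D)=i}\nu(D)\phi(D)
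  &\le\Lambda^{nK}(q\delta)^{-i^2/2}q^{-i(K-3n/2+i)}\\
  &=\Lambda^{nK}L^{-Ki^2/(2n)}\,q^{-i(1-i/n)(K-3n/2)}.
\end{align*}
The exponent of $q$ is never positive, so $\sum_D\nu(D)\phi(D)\le\Lambda^{nK}$.

Now restrict to $j(D)>n/64$. If $i(D)\ge n/128$, the power of $L$ is at most
$L^{-nK/2^{15}}$. Otherwise, at least $n/128$ further singular values of $g$
are confined to $[0,\Lambda\eta]$, and each contributes at most
$\Lambda^K\eta^{K/2}$. The sum in the lemma is thus at most
$\Lambda^{nK}(L^{-nK/2^{15}}+\eta^{nK/256})$. Choose $L$, and then $\Lambda_0$,
large enough.
\end{proof}

\subsection{Differences with few small singular values}

\begin{lemma}\label{lem:few}
If $j(D)=0$, then $J(D)\le1+K^{-30}$. If $1\le j=j(D)\le n/64$, then
$J(D)\le(\Lambda\tau/\eta)^{jn}$.
\end{lemma}

\begin{proof}
Let $W\in\R^{n\times j}$ hold the right singular vectors of $d$ for the
singular values at most $\eta$. Let $g\in\R^{(K-n)\times n}$ be the component of
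$\bar y$ in a fixed $(K-n)$-dimensional subspace orthogonal to the columns of
$d$. Put
\[
  r=\bar yW,\qquad R=\prod_{l=1}^n\max\bigl(1,\eta/\sigma_l(g)\bigr).
\]
We first prove that, on the event $\mathbf 1$,
\begin{equation}\label{eq:split}
  \Theta\le R\,\vartheta(w^2S_r),
\end{equation}
with $S_r=I$ if $j=0$. We then bound the two factors in $L^{2n}$.

\emph{Proof of \eqref{eq:split}.} By \eqref{eq:S}, $\Sigma=S_y+S_{y'}$ is
obtained by minimizing over $(a,a')$ the positive-definite form
\[
  \mathcal Q(z,a,a')=|z-ya|^2+|z-y'a'|^2+\delta^2(|a|^2+|a'|^2).
\]
With $\bar a=(a+a')/2$, we have $ya-y'a'=\bar y(a-a')+d\bar a$. Hence
$\mathcal Q\ge\frac12|ya-y'a'|^2\ge\frac12|g(a-a')|^2$. Define
\[
  \mathcal Q'=\mathcal Q+\tfrac12(a-a')^\top F(a-a'),
  \qquad F=(\eta^2I-g^\top g)_+,
\]
and let $\Sigma'\succeq\Sigma$ be the form obtained by minimizing $\mathcal Q'$.

If $\Pi$ is the map $(z,a,a')\mapsto a-a'$, the lower bound on $\mathcal Q$
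says that $\Pi\mathcal Q^{-1}\Pi^\top\preceq2(g^\top g)^{-1}$. Therefore
\[
  \frac{\det\Sigma'}{\det\Sigma}
  \le\frac{\det\mathcal Q'}{\det\mathcal Q}
  \le\det\bigl(I+F(g^\top g)^{-1}\bigr)=R^2.
\]
The first inequality holds because $\Sigma,\Sigma'$ are Schur complements and
the eliminated block of $\mathcal Q'$ dominates that of $\mathcal Q$.

Suppose now that $\mathcal Q'(z,a,a')=1$. Then $|a-a'|\le\sqrt2/\eta$ and
$|ya-y'a'|\le\sqrt2$, so $|d\bar a|\le3\tau/\eta$. With $u=W^\top\bar a$, this
gives $|\bar a-Wu|\le3\tau/\eta^2$. The identity
\[
  z-\bar y\bar a=\tfrac12(z-ya)+\tfrac12(z-y'a')+\tfrac14d(a-a')
\]
gives $|z-\bar y\bar a|\le1+\tau/\eta$. Thus $|z-ru|\le5\tau^2/\eta^2$, while
$\delta^2|u|^2\le1$. Since $6\tau^2/\eta^2\le\eta^{-3}$, \eqref{eq:S} and
homogeneity give $\Sigma'\succeq\eta^6S_r$. Now \eqref{eq:compare} proves
\eqref{eq:split}.

\emph{The factor $R$.} Round each singular value of $g$ that is at most $\eta$
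up to the set $\{\eta,\eta/2,\eta/4,\dots\}$. For fixed orthonormal $v_l$, the
Gaussian vectors $gv_l$ are independent, and
$\Pr(|gv_l|\le2s)\le(\Lambda s)^{K-n}$. Lemma~\ref{lem:net} gives
\[
  \E[R^{2n}\mathbf 1]\le\sum_{k\ge0}\zeta^k,\qquad
  \zeta=\sum_{s=\eta,\eta/2,\dots}
  \Bigl(\frac{2\eta}s\Bigr)^{2n}\Bigl(\frac{3\tau}s\Bigr)^n(\Lambda s)^{K-n}.
\]
The exponent of $s$ is $K-4n\ge1$, so
$\zeta\le\Lambda^K\tau^n\eta^{K-2n}\le\Lambda^K\eta^{3K/8}$. Hence
$\E[R^{2n}\mathbf 1]\le1+K^{-40}$. If $j=0$, then \eqref{eq:split} and
\eqref{eq:mass} finish the proof.

\emph{The factor $\vartheta(w^2S_r)$.} Let $j\ge1$. On the event $\mathbf 1$,
Poisson summation and $\|r\|\le\tau$ give
\[
  \vartheta(w^2S_r)\le\Bigl(\frac{2\tau}\delta\Bigr)^j
  \sum_{v\in\Z^K}\gamma_w(v)\,e^{-\pi|r^\top v|^2/(\delta w)^2}.
\]
Raise this to the power $2n$, and apply \eqref{eq:laplace} to the $j$
independent columns of $r$. Let $\rho_l$ be the distance from $v_l$ to the span
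of $v_1,\dots,v_{l-1}$. For the matrix $\mathcal V$ with columns $v_l$ and any
$t>0$, Gram--Schmidt gives
$\det(I+t\mathcal V^\top\mathcal V)\ge\prod_l(1+t\rho_l^2)$. Therefore
\[
  \E[\vartheta(w^2S_r)^{2n}\mathbf 1]\le
  \sum_{v_1,\dots,v_{2n}\in\Z^K}\ \prod_{l=1}^{2n}\gamma_w(v_l)\,(2\tau)^j
  \Bigl(\delta^2+\frac{\rho_l^2}{2Kw^2}\Bigr)^{-j/2}.
\]
Sum over $v_{2n},\dots,v_1$ in turn. The vectors with $\rho_l>\eta w\sqrt K$
contribute at most $(\Lambda\tau/\eta)^j$. The remaining vectors have
$\gamma_w$-mass at most $2e^{\pi K}\eta^{K/2}$ by Lemma~\ref{lem:smallball}.
Since $j\le n/64$, we have $\delta^{-j}\le q^{K/32}=\eta^{-K/4}$, so they
contribute at most $(2\tau)^j$. The whole sum is at most
$(\Lambda\tau/\eta)^{2jn}$. Cauchy--Schwarz in \eqref{eq:split} completes the
proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
By Lemma~\ref{lem:few} and \eqref{eq:mass}, the terms of \eqref{eq:pairs} with
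$j(D)=0$ sum to at most $1+K^{-25}$. Let $1\le j\le n/64$. If $j(D)=j$ and
$J(D)\ne0$, then Lemma~\ref{lem:net} supplies one of $(3\tau/\eta)^{jn}$ fixed
orthonormal tuples with $\sum_{l\le j}|Dv_l|^2\le4jK\eta^2q^2$. For each tuple,
Lemma~\ref{lem:smallball} bounds the $\nu$-mass of such $D$ by
$2e^{2\pi jK}\eta^{jK}$. These terms therefore sum to at most
\[
  \Lambda^{jK}(\tau/\eta)^{2jn}\eta^{jK}
  \le\Lambda^{jK}\eta^{j(K-3n)}\le(\Lambda\eta^{1/4})^{jK}.
\]
The sum over $j\ge1$ is at most $K^{-30}$. Lemma~\ref{lem:many} covers the
remaining terms.
\end{proof}

\section{Achievability at long inner dimension}\label{sec:upper}

Proposition~\ref{prop:uniform} tolerates singular values of $y_0$ only up to
$\sqrt{\log q}$. We handle the larger ones by ordinary rounding, in so few
inner coordinates that the accuracy drops by only a constant factor.

\subsection{Common steps}

\begin{theorem}[Matching upper bound]\label{thm:upper}
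There is an absolute constant $\Lambda_1$ with the following property. Let
$K\ge5n$ and $q\ge\Lambda_1\log K$, and let $C=AB$ be invertible. There are
steps such that, with probability at least $1-K^{-10}$, some admissible gauge
satisfies
\[
  \|\widehat C-C\|_F^2\le(\Lambda_1c)^{2K/n}\,\frac{\|C\|_*^2}{K}.
\]
\end{theorem}

\begin{proof}
It is enough to meet \eqref{eq:budget} within an absolute constant factor,
since we may then run the argument with $q/\Lambda$ in place of $q$. Scale $C$
to a matrix $M$ with $\|M\|_*=n$, and use the step $h$. The SVD gives
$M=x_*y_*$ with $n\times n$ factors and $\|x_*\|_F^2,\|y_*\|_F^2\le n$. Only
these bounds on $x_*,y_*$ are used below.

\emph{The leading directions.} Rotate the inner index so that the rows of
$y_*$ are orthogonal with decreasing norms. Put $k=\lfloor n/\log q\rfloor$ and
$K'=K-k>4n$. Write $M=x_1y_1+x_0y_0$, where $x_1,y_1$ consist of the first $k$
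columns of $x_*$ and rows of $y_*$. Pad $x_0,y_0$ with zeros to inner dimension
$K'$. Then $\|y_0\|^2\le n/(k+1)\le\log q$.

Round $x_1,y_1$ to $\hat x_1,\hat y_1$ using the offsets of the first $k$ inner
coordinates, and put
\[
  F=\hat x_1\hat y_1-x_1y_1=(\hat x_1-x_1)y_1+\hat x_1(\hat y_1-y_1).
\]
The rounding errors are independent and uniform on $[-h/2,h/2]$. Since
$h\sqrt{K\log K}$ is small, Hoeffding's inequality shows that, with probability
at least $1-K^{-20}$, all $i,j$ satisfy
\begin{equation}\label{eq:F}
  |F_{ij}|\le K^{-1/2}\bigl(|(\hat x_1)_{i,:}|+|(y_1)_{:,j}|\bigr).
\end{equation}
In particular, $\|F\|_F\le\Lambda\sqrt n$. Condition on these offsets.

\emph{The remaining directions.} Apply Proposition~\ref{prop:uniform} with
inner dimension $K'$, target $x_0y_0-F$, center $y_0$, and
$q'=1/(h\sqrt{K'})\in[q,2q]$. Its accuracy parameter satisfies
\[
  \delta=(L/q'^2)^{K'/n}\le(L/q^2)^{K/n}q^{2k/n}\le e^2(L/q^2)^{K/n}.
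\]
Let $P_0$ project onto the orthogonal complement of the columns of $y_0$. Let
$\mathcal F$ be the event that the sample \eqref{eq:sample} satisfies
\[
  \|\Gamma\|,\|\Gamma_1\|,\|\Gamma_2\|\le10,\qquad
  \sigma_1(P_0\Gamma)\ge\frac1\Lambda,\qquad
  \max_{i,l}|\hat x_{il}-x_{il}|<\frac h2.
\]
By Lemma~\ref{lem:net}, the first condition holds and the second fails with
probability at most $K^{-20}$, for a suitable $\Lambda$. The second condition
gives $\|y^+\|\le\Lambda$, because $P_0y=P_0\Gamma$. Given such a $y$, the
entries of $\hat x-x$ are Gaussian of width at most
$\Lambda\delta/\sqrt K\le\Lambda h/q$. The third condition then fails with
probability at most $K^{-20}$. Since $K'\ge\max(5,4K/5)$, Lemma~\ref{lem:cover}
shows that, with total probability at least $1-K^{-10}$, some sample in
$\mathcal F$ has $(\hat x,y)$ on the remaining dithered grids.

\emph{The gauge.} For this sample, define
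\[
  X=[\,\hat x_1\ \ x\,],\qquad Y=\begin{bmatrix}\hat y_1\\y\end{bmatrix}.
\]
Then $XY=\hat x_1\hat y_1+x_0y_0-F=M$. After undoing the scaling,
Lemma~\ref{lem:orbit} realizes this pair by a gauge. On $\mathcal F$ we have
$\|y_0y^+\|\le1+10\|y^+\|\le\Lambda$. The formula
\begin{equation}\label{eq:x}
  x=x_0(y_0y^+)-Fy^++\Gamma_1(I-yy^+)
\end{equation}
therefore gives $\|X\|_F,\|Y\|_F\le\Lambda\sqrt n$, as required.

The matrix $Y$ lies on its grid, and $X$ rounds to $[\,\hat x_1\ \ \hat x\,]$.
The product error is $\delta\Gamma_2$, and
\[
  \|\delta\Gamma_2\|_F^2\le100n\delta^2
  =100\,\frac Kn\,\delta^2\,\frac{\|M\|_*^2}K.
\]
Since $K/n\le2^{K/n}$, this proves the theorem.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{eq:main}.

\begin{remark}[Vector quantizers]
The scheme uses at most $(\Lambda q)^{2nK}$ grid pairs. By comparing volumes,
any codebook of that size has squared error at least $(\Lambda q)^{-4K/n}$ at
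some $C$ with $\|C\|_F\le1$, and such a $C$ has $\|C\|_*^2/K\le1$. In the regime
of Theorem~\ref{thm:upper}, vector quantization therefore saves only $O(1)$ bits
per factor entry in the worst case.
\end{remark}

\subsection{Row and column grids without overload}

In \cite{floor}, each row of $AT$ and each column of $T^{-1}B$ has its own step,
equal to its largest absolute entry divided by $q$. The next statement uses
steps at least that large. The floor \eqref{eq:floor} still applies to such
steps when the gauge ignores the dither.

\begin{corollary}[Per-vector grids]\label{cor:range}
There is an absolute constant $\Lambda_2$ with the following property. Let
$K\ge5n$ and $q\ge\Lambda_2\log^2K$, and let $C=AB$ be invertible. One can fix a
step for each row of the left factor and each column of the right factor so
that the following holds with probability at least $1-K^{-10}$. Some gauge makes
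every entry at most $q$ steps in absolute value, and nearest rounding gives
\[
  \|\widehat C-C\|_F^2
  \le(\log K)(\log q)^2\,(\Lambda_2c\log K)^{2K/n}\,\frac{\|C\|_*^2}{K}.
\]
\end{corollary}

\begin{proof}
Normalize $\|C\|_*=n$, and write $C=X_*Y_*$ with $n\times n$ factors and
$\|X_*\|_F^2=\|Y_*\|_F^2=n$. Let $N_A,N_B$ be diagonal with entries
$\max(1,|(X_*)_{i,:}|)$ and $\max(1,|(Y_*)_{:,j}|)$. Then
$\|N_A\|_F^2,\|N_B\|_F^2\le2n$. Run the preceding construction with
$q_0=q/(\Lambda\sqrt{\log K})$ in place of $q$, and with
\[
  x_*=\lambda N_A^{-1}X_*,\qquad y_*=\lambda Y_*N_B^{-1},\qquad
  \lambda^2=\max(k,1)/K .
\]
The steps are the diagonal entries of $hN_A/\lambda$ and $hN_B/\lambda$. We must
arrange that all entries of $X,Y$ are at most $\Lambda\sqrt{\log K/K}$.

We use spherical concentration, as in \cite[Corollary~6.4]{floor}. The rows of
$x_1$ and columns of $y_1$ lie in $\R^k$ and have norm at most $\lambda$. A
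common rotation, applied before rounding, gives them the required entry bound.
By \eqref{eq:F} and \eqref{eq:x}, the rows of $x$ and columns of $y$ have norm at
most $\Lambda$ on $\mathcal F$. Replacing $(x_0,y_0)$ by $(x_0O^\top,Oy_0)$, for
orthogonal $O$, changes the law of $(x,y)$ to that of $(xO^\top,Oy)$. Averaging
over $O$ yields one choice for which the entry bound fails on $\mathcal F$ with
probability at most $K^{-20}$. Add this bound to $\mathcal F$, together with
$\max|(\Gamma_2)_{ij}|\le\Lambda\sqrt{\log K/K}$.

The product error is now $\lambda^{-2}\delta N_A\Gamma_2N_B$. Its squared norm
is at most $\Lambda\lambda^{-4}\delta^2n^2(\log K)/K$, and
$\lambda^{-2}\le2(K/n)\log q$.
\end{proof}

\section{Short inner dimensions}\label{sec:short}

For square factors, $y$ determines $x$, and the Gaussian term
$\Gamma_1(I-yy^+)$ in \eqref{eq:sample} vanishes. We replace it by a short
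random displacement tangent to the gauge orbit. The resulting exponent is
analogous to that of Voronoi's tangent method in the divisor problem
\cite{voronoi}. In this section the factors are fixed, and implied constants may
depend on them.

\begin{theorem}[A power gain on every instance]\label{thm:short}
Fix $K\ge n$, factors $A,B$ with $C=AB$ invertible, and $\epsilon>0$. Each of
the following holds with probability tending to one as $q\to\infty$.
\begin{enumerate}
\item[(a)] For suitable common steps, some gauge makes every entry at most $q$
steps in absolute value and satisfies
$\|\widehat C-C\|_F^2\le q^{-8/3+\epsilon}$.
\item[(b)] For any steps fixed in advance, every grid pair within the budget of
Theorem~\ref{thm:lower} has squared error at least $q^{-4K/n-\epsilon}$.
\end{enumerate}
\end{theorem}

We need one integrability fact.

\begin{lemma}\label{lem:cauchy}
Let $W\in\R^{n\times n}$ be random with bounded support and bounded density,
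and let $\lambda_1,\dots,\lambda_n$ be its eigenvalues. For $0<a<1/2$,
$\E\prod_{i,j}|\lambda_i+\lambda_j|^{-a}<\infty$.
\end{lemma}

\begin{proof}
The law of $W$ is dominated by a multiple of the standard Gaussian law. For
that law, on the event that $k$ eigenvalues are real, the eigenvalue density on
$\R^k\times\mathbb C^{(n-k)/2}$ is a bounded function times $|\mathcal D|$,
where $\mathcal D=\prod_{i<j}(\lambda_i-\lambda_j)$ \cite{edelman}. On bounded
sets, $|\mathcal D|=O(|\mathcal D|^{2a})$. Cauchy's determinant formula gives
\[
  \frac{|\mathcal D|^{2a}}{\prod_{i,j}|\lambda_i+\lambda_j|^a}
  =\Bigl|\det\Bigl(\frac1{\lambda_i+\lambda_j}\Bigr)\Bigr|^a
  \le\sum_{\varpi\in S_n}\prod_i|\lambda_i+\lambda_{\varpi(i)}|^{-a}.
\]
For each permutation $\varpi$, put one form $\lambda_i+\lambda_{\varpi(i)}$ from
each cycle into a first family, and the rest into a second. Each family is
linearly independent over $\mathbb C$. By multilinearity of the wedge product,
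we can replace each form by its real or imaginary part and keep its family
independent. Since $2a<1$, the product of the powers $|\cdot|^{-2a}$ over either
family is locally integrable. Apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
(a) Use the step $h=(2+2\|C\|)/q$ for both factors. Let $\mu=h^{2/3-\alpha}$
with $0<\alpha<1/6$. Let $s$ be uniform on
$\{s\in\R^{n\times n}:\|s-I\|\le1/10\}$, and let $G,G'$ be independent centered
$n\times n$ Gaussian matrices of width one. Define
\[
  \hat x=s^{-1}+\mu G,\qquad\hat y=sC-\mu\,sGsC+\mu^2G'.
\]
The terms linear in $\mu$ cancel in the product. On the event
$\mathcal F=\{\|G\|,\|G'\|\le\log q\}$, we get
$\hat x\hat y=C+O(\mu^2\log^2q)$. This error is $o(h)$. If $(\hat x,\hat y)$
lies on the grids, it is therefore the nearest rounding of the exact
factorization $(\hat x,\hat x^{-1}C)$, whose entries are at most $qh$.

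If $K>n$, pad that factorization with zeros. Rounding the zeros adds $O(h^2)$ to
the product. Lemma~\ref{lem:orbit} supplies the gauge, and the squared error is
$O(q^{-8/3+4\alpha}\log^4q)$. By Lemma~\ref{lem:cover}, it remains to show that
the density $f$ of $(\hat x,\hat y)/h$ on the torus satisfies $\int f^2\to1$.

Put $t=\mu/h\to\infty$, $\rho=\mu^2/h\to0$, and
$\Phi_s(Z)=(sCZ^\top s)^\top$. Given $s$, the Fourier coefficient at the integer
frequency $(Z_1,Z)$ has modulus
\[
  \exp\bigl(-\pi t^2\|Z_1-\Phi_s(Z)\|_F^2-\pi\rho^2\|Z\|_F^2\bigr).
\]
Let $s'$ be an independent copy of $s$, and put $\mathcal L=\Phi_s-\Phi_{s'}$.
Apply Parseval's identity, complete the square in $Z_1$, and sum over $Z_1$.
This gives
\begin{equation}\label{eq:short}
  \int f^2\le\vartheta(2t^2I)\;
  \E\,\vartheta\bigl(\tfrac12t^2\mathcal L^\top\mathcal L+2\rho^2I\bigr).
\end{equation}
The first factor tends to one. So does the integrand whenever $\mathcal L$ is
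invertible.

To dominate the integrand, choose $a=(1/3-2\alpha)/(2/3-\alpha)<1/2$, so that
$t^a\rho^{1-a}=1$. Every singular value $\ell$ of $\mathcal L$ is bounded and
satisfies $\max(t\ell,\rho)\ge\ell^a$. Apply \eqref{eq:compare} after raising
all eigenvalues of the quadratic form to at least one. The integrand is then
seen to be $O(|\det\mathcal L|^{-a})$, uniformly in $q$.

Finally, put $u=s+s'$ and $v=s-s'$. For any matrix $Q$,
\[
  2u^{-1}(sQs-s'Qs')u^{-1}=(u^{-1}v)Q+Q(vu^{-1}).
\]
The matrices $u^{-1}v$ and $vu^{-1}$ are similar. Hence $|\det\mathcal L|$ is
comparable to $\prod_{i,j}|\lambda_i+\lambda_j|$, where the $\lambda_i$ are the
eigenvalues of $W=u^{-1}v$. Since $\|u-2I\|\le1/5$, this $W$ has bounded support
and bounded density. Lemma~\ref{lem:cauchy} and dominated convergence in
\eqref{eq:short} prove (a).

(b) Rescale as in Theorem~\ref{thm:lower}, so that the product is $\lambda xy$
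with $x,y$ in a fixed bounded set. If $\|\lambda xy-C\|_F\le\beta$ and
$\beta\le\sigma_1(C)/2$, then $\sigma_1(\lambda y)\ge\sigma_1(C)/(4\sqrt n)$. For
each such $y$, the feasible $x$ have volume $O(\beta^{n^2})$, uniformly in
$\lambda$. The expected number of feasible grid pairs is
$O(q^{2nK}\beta^{n^2})$. It tends to zero for $\beta^2=q^{-4K/n-\epsilon}$.
\end{proof}

\section{Open problems}

The remaining gaps concern short inner dimensions, computation, and the freedom
in the steps.

\begin{openproblem}[Square factors]
For $K=n$, Theorem~\ref{thm:short} places the error exponent of every invertible
instance between $8/3$ and $4$. Is it always $4$? This would make the bilinear
term $c^2\|C\|_*^2/K$ of \eqref{eq:floor} the correct order in $q$.
\end{openproblem}

\begin{openproblem}[Efficient selection]
Our proofs give existence only. Which exponents can be reached in time
polynomial in $K$ and $\log q$?
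\end{openproblem}

\begin{openproblem}[Free row and column steps]
Theorem~\ref{thm:lower} assumes one step per factor. Independent row and column
steps can absorb diagonal scalings of $C$. Which invariant gives a sharp
converse in that model?
\end{openproblem}

\section{Conclusion}

The independent-noise floor depends on choosing the gauge before the dither.
With the order reversed, the error falls by a power of $q$ on every fixed
instance with $K\ge n$ and invertible output. For common steps, $K\ge5n$, and
$q\gtrsim\log K$, matching bounds describe the full improvement. The nuclear
norm still sets the scale of the error, while the factor $2c$ is replaced by
$(\Theta(c))^{2K/n}$.

\end{document}
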